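# Limits of mean-square accuracy in guard zone learning of a normal mean with prespecified gains

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how fast the guard zone algorithm can learn the mean of a normal class when its gain sequence is fixed in advance. Suppose the zones are bounded and do not shrink. Then no gain sequence gives mean squared error $O((\log n)^C/n)$ for any $C$, even from a start at the true mean. The attainable rates are described by fractional iterates of the exponential function. For regularly growing Mahalanobis zones and a fixed start, the critical extent for the rate $1/n$ is a product of iterated logarithms, and the best constant in that rate is found. If the first sample serves as the initial estimate, the best exponent for bounded, non-shrinking zones drops to $1/2$.

**Key words:** Guard zone, stochastic approximation, lower bound, mean squared error, fractional iteration.

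## 1. Introduction

A learning system can protect itself from doubtful training samples by ignoring those that lie far from its current estimate. Schemes of this kind were introduced by Chien (1970) and Pal et al. (1980). Pathak and Pal (1986) unified them in the Generalized Guard Zones Algorithm (GGA) and studied its convergence, assuming that the probability of accepting a sample stays bounded away from zero. They gave no rate, and they raised the question of the best extent for the zone. Rules for choosing the extent were later proposed by Pal et al. (1988) and Pal and Pal (1990).

The GGA is a stochastic approximation procedure. The classical limit theorems (Chung, 1954; Sacks, 1958) therefore suggest that gains of order $1/k$ should give mean squared error of order $1/n$. A limit law need not describe the moments, however, as has been understood since Hodges and Lehmann (1956).

The closest lower bounds known to us that cover all gain sequences concern the last iterate of stochastic gradient descent. Jain et al. (2019) conjectured that the optimal rate requires advance knowledge of the number of steps. Not knowing it is now known to cost a factor $\sqrt{\log n}$ for convex Lipschitz problems (Kornowski and Shamir, 2026), and $\log n$ for strongly convex ones (arXiv:2612.41420). Peng et al. (2026) study the corresponding cost under heavy-tailed noise. These are worst-case results over families of convex problems, and they do not apply to the GGA.

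This paper gives matching lower and upper bounds for a single uncontaminated normal class, in any dimension. There are three results.

1. For bounded, non-shrinking zones and a fixed start, every gain sequence loses, infinitely often, a factor larger than all powers of $\log n$. Gains of order $1/k$ give no polynomial rate at all. The loss disappears if the gains may depend on the final sample size.
2. For regularly growing Mahalanobis zones and a fixed start, the rate $1/n$ becomes possible at the extent $2^{-\psi(n)}\log\log n\cdot\log\log\log n\cdots$. Here $\psi(n)$ is essentially the number of logarithms needed to bring $n$ below 1.
3. If the first sample is the initial estimate, as in Pathak and Pal (1986), even extents $\alpha\sqrt{2\log n}$ with $\alpha<1$ lose a power of $n$. We compute that power.

The first two results have a common cause. A short run of unlucky samples can carry the zone to a region where it accepts almost nothing. Large later gains or extents are needed to bring it back, but these make longer excursions possible, which call for still larger ones.

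All statements are asymptotic. They concern the current estimate with prespecified gains; averaged estimates and data-dependent gains are not covered.

## 2. The guard zone algorithm for a normal class

We make the following assumptions.

(A1) The samples $X_0,X_1,\ldots$ are independent and normal in $\mathbb R^N$, with mean $\mu$ and nonsingular dispersion matrix $\Sigma$. Lengths are measured by $|y|^2=y'\Sigma^{-1}y$.

(A2) The gains are nonrandom numbers $a_k\in(0,1]$. They need not be monotone.

(A3) The weight $w_k$ is an even function on $\mathbb R^N$, which may depend measurably on $X_0,\ldots,X_{k-1}$. For nonrandom positive $\omega,\rho_k,\lambda_k$,
$$\omega\,1\{|y|\le\rho_k\}\le w_k(y)\le 1\{|y|\le\lambda_k\}.$$

The algorithm is
$$m_k=m_{k-1}+a_kZ_k,\qquad Z_k=w_k(X_k-m_{k-1})\,(X_k-m_{k-1}),\qquad k\ge1. \tag{1}$$
We speak of a *fixed start* if $m_0$ is nonrandom, and of the *sample start* if $m_0=X_0$. Put
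$$R_n=E|m_n-\mu|^2,\qquad t_n=a_1+\cdots+a_n .$$
For comparison, the mean of $n$ samples has error $N/n$.

### Special cases

One of the following two conditions is always assumed.

(Z1) *Bounded, non-shrinking zones:* $\rho_k=\rho$ and $\lambda_k=\lambda$ are constant.

This covers the GGA with any ellipsoidal zones chosen from past samples, provided their semi-axes stay between two positive constants. It also covers smooth rejection rules such as Tukey's biweight.

(Z2) *Growing Mahalanobis zones:* $\omega=1$, and $\rho_k=\lambda_k$ is nondecreasing.

This is the GGA with metric matrix $\Sigma^{-1}$ and extent $\lambda_k$.

The rates are expressed through the generalised logarithm of Clenshaw and Olver (1984). We write $\log_j$ for the $j$-fold iterated natural logarithm.

**Definition.** Let $\psi(x)=x$ for $0\le x\le1$, and $\psi(x)=1+\psi(\log x)$ for $x>1$. For $\varepsilon>0$, the $\varepsilon$-th iterate of the exponential is
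$$\exp_\varepsilon(x)=\psi^{-1}(\psi(x)+\varepsilon).$$

Thus $\exp_1=\exp$ and $\exp_{1/2}\circ\exp_{1/2}=\exp$. The function $\psi$ is strictly increasing and 1-Lipschitz, and $\psi(x)=j+\psi(\log_jx)$ for large $x$. Hence, for fixed $j$ and $C\ge1$ and all large $x$,
$$\psi(x)\le j+\log_jx,\qquad 0\le\psi(x^C)-\psi(x)\le\log_3(x^C)-\log_3x\le\frac{\log C}{\log_2x}. \tag{2}$$
It follows that for $0<\varepsilon<1$ the quantity $\exp_\varepsilon(\log n)$ is $n^{o(1)}$, but eventually exceeds $(\log n)^C$ and even $\exp((\log\log n)^C)$.

## 3. Rates of convergence of the guard zone algorithm

We shall use the following inequality.

**Theorem 1** (Hoeffding, 1963; Azuma, 1967). *If $\xi_1,\ldots,\xi_n$ are martingale differences with $|\xi_k|\le c_k$, then for $x>0$,*
$$P\Big[\max_{l\le n}|\xi_1+\cdots+\xi_l|\ge x\Big]\le2\exp\Big(-\frac{x^2}{2\sum c_k^2}\Big).$$

Our results are the next three propositions.

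**Proposition 1.** *Assume (Z1) and any fixed start, $m_0=\mu$ included.*

(a) *For every gain sequence there is an $\varepsilon>0$ such that $nR_n\ge\exp_\varepsilon(\log n)$ for infinitely many $n$.*

(b) *For every $\varepsilon>0$ there is a square-summable gain sequence, depending only on $\varepsilon$, such that $nR_n\le\exp_\varepsilon(\log n)$ for all large $n$.*

(c) *If $ka_k$ stays between two positive constants, then $n^\delta R_n\to\infty$ for every $\delta>0$.*

(d) *If $a_1,\ldots,a_n$ may depend on $n$, then $R_n=O(1/n)$ is attainable.*

**Proposition 2.** *Assume (Z2) and any fixed start. Let $\lambda_k=\lambda(k)$, where $\lambda(x)$ is nondecreasing and unbounded, and suppose that as $x\to\infty$,*
$$\frac{\lambda(x^2)}{\lambda(x)}\to1,\qquad \frac{\lambda(e^x)}{\lambda(x)\log x}\to q\in[0,\infty]. \tag{3}$$
*Then*
$$\inf_{\{a_k\}}\ \limsup_{n\to\infty}\frac{nR_n}{N}=
\begin{cases}\infty,& q\le1/2,\\ q^2/(2q-1),&1/2<q\le1,\\ 1,&q>1.\end{cases}$$
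*The gains $a_k=b/k$, with $1/2<b<q$ and $b\le1$, give an upper limit of at most $b^2/(2b-1)$.*

For example, for $j\geq 2$ the extent $C\log_2x\,\log_3x\cdots\log_jx$ has $q=0$. Raising its last factor to a power greater than 1 gives $q=\infty$. Each $q\in(0,\infty)$ is realised by taking, for large $x$,
$$\lambda(x)=q^{\psi(x)}\log_2x\,\log_3x\,\log_4x\cdots ,$$
where the product runs over the iterated logarithms that exceed 1.

Indeed, the second ratio in (3) then equals $q$. As a function of $y=\log_2x$, the logarithm of the product is continuous, with piecewise derivative between $1/y$ and $2/y$, while $\psi'(y)=o(1/y)$. So $\lambda$ is eventually increasing and satisfies the first condition in (3).

**Proposition 3.** *Consider the sample start. Assume either (Z1), in which case put $\alpha=0$, or (Z2) with $\lambda_k/\sqrt{2\log k}\to\alpha\in[0,1)$. Let*
$$\gamma_\alpha=\tfrac12\big(1+\alpha\sqrt{2-\alpha^2}\big).$$

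(a) *If $\gamma>\gamma_\alpha$, no gain sequence gives $R_n=O(n^{-\gamma})$.*

(b) *The square-summable gains $a_k=k^{-\gamma_\alpha}(\log(k+2))^{-2}$ give $R_n\le n^{-\gamma_\alpha+o(1)}$.*

### Proofs of Propositions

After an affine change of coordinates we may take $\mu=0$ and $\Sigma=I$. Let $X$ be a standard normal vector and $\varphi$ its density, so that
$$P[|X|\ge d]=\exp\big(-(\tfrac12+o(1))d^2\big)\quad\text{as } d\to\infty.$$
The letters $c,C$ denote positive constants that do not depend on the time indices. They may change from line to line.

We begin with five lemmas. The first describes the inward drift
$$g_k(m)=-\int (m\cdot y)\,w_k(y)\,\varphi(m+y)\,dy .$$
Writing $E_{k-1}$ for expectation given $X_0,\ldots,X_{k-1}$, we have
$$E_{k-1}|m_k|^2=|m_{k-1}|^2-2a_kg_k(m_{k-1})+a_k^2E_{k-1}|Z_k|^2. \tag{4}$$
Put $H(d)=\exp(-\frac12(d_++1)^2)$, where $d_+=\max(d,0)$.

**Lemma 1.** *There are constants $\kappa_0,c_0>0$ for which the following hold.*

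(a) *$0\le g_k(m)\le|m|^2$ for all $m$.*

(b) *$g_k(m)\ge\kappa_0|m|^2$ for $|m|\le4$.*

(c) *$g_k(m)\ge c_0|m|H(|m|-\rho_k)$ for $|m|\ge1$.*

(d) *Assume (Z2) and fix $\eta\in(0,1)$. If $\lambda_k$ is large enough, then $g_k(m)\ge(1-\eta)|m|^2$ for $|m|\le(1-\eta)\lambda_k$.*

*Proof.* Pairing $y$ with $-y$ gives
$$g_k(m)=\int_{m\cdot y>0}(m\cdot y)(1-e^{-2m\cdot y})\,w_k(y)\,\varphi(y-m)\,dy .$$
The integrand is nonnegative, and the integral equals $|m|^2$ when $w_k$ is replaced by 1. This proves (a).

For (b), restrict the integral to $|y|\le\rho_1$. There the integrand is at least $c(m\cdot y)^2$.

For (c), put $\delta=\min(1,\rho_1)/4$ and $\ell=\min(|m|,\rho_k)\ge4\delta$. Restrict the integral to the ball of radius $\delta$ about $(\ell-\delta)m/|m|$. The bound follows because on this ball
$$|y|\le\rho_k,\qquad m\cdot y\ge2\delta|m|\ge 2\delta,\qquad |y-m|\le(|m|-\rho_k)_++1 .$$

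For (d), note that $|y|>\lambda_k$ implies $|y-m|\ge\eta|y|$. Since $1-e^{-2u}\le2u$,
$$|m|^2-g_k(m)\le2|m|^2\int_{|y|>\lambda_k}|y|^2\varphi(\eta y)\,dy .$$
The last integral tends to 0 as $\lambda_k\to\infty$. ∎

From (4) and Lemma 1(a),
$$R_k\ge(1-2a_k)R_{k-1}+a_k^2E|Z_k|^2. \tag{5}$$
This shows that small errors require small gains, in the following sense.

**Lemma 2.** *Suppose $R_n\to0$. Then $a_n\to0$, and the following hold.*

(a) *If $nR_n=O(L(n))$, with $L$ nondecreasing and eventually at least 1, then $t_n=O(L(n)\log n)$.*

(b) *If $R_n=O(n^{-\gamma})$ with $0<\gamma<1$, then $t_n=O(n^{1-\gamma})$.*

*Proof.* For large $k$ we have $P[|m_{k-1}|\le1]\ge1/2$. By (A3), $E|Z_k|^2\ge v$ for a constant $v>0$. Then (5) gives
$$va_k^2\le R_k-R_{k-1}+2a_kR_{k-1},$$
so $a_k\to0$.

For large $n$, put $j=\lfloor n/2\rfloor$, $T=t_n-t_j$ and $\bar R=\max_{j\le k\le n}R_k$. Sum the last inequality over $j<k\le n$ and apply the Cauchy–Schwarz inequality. This gives $vT^2/n\le\bar R(1+2T)$, whence $T\le1+3n\bar R/v$. Both assertions follow on halving $n$ repeatedly and adding. ∎

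The next lemma bounds the probabilities of leaving the class and of failing to return.

**Lemma 3.** (a) *Consider a fixed start and fix $\theta\in(0,1)$. For $K\ge1$,*
$$P\Big[|m_K|\ge\theta\omega\sum_{k\le K}a_k\rho_k\Big]\ge\exp\big(-CK(1+\lambda_K+\lambda_Kt_K)^2\big).$$
*In particular $R_K>0$.*

(b) *For either start, let $0\le K\le n$ and $d\ge1$, and suppose $\lambda_nt_nP[|X|\ge d]\le1/2$. Then*
$$R_n\ge\tfrac12P[|m_K|\ge\lambda_n+d+1].$$

*Proof.* (a) Choose a unit vector $\nu$ with $\nu\cdot m_0\ge0$. Require, for each $k\le K$, that $X_k-m_{k-1}$ lie in the cap
$$\{y:|y|\le\rho_k,\ \nu\cdot y\ge\theta\rho_k\}.$$
On this event $\nu\cdot m_K\ge\theta\omega\sum a_k\rho_k$. Each cap has volume at least $c$. Its translate by $m_{k-1}$ lies within distance $|m_0|+\lambda_Kt_K+\lambda_K$ of the origin. Bounding $\varphi$ below there and multiplying the $K$ conditional probabilities gives the assertion.

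(b) By Markov's inequality, the event
$$\lambda_n\sum_{K<k\le n}a_k1\{|X_k|\ge d\}\le1$$
has probability at least $1/2$, and it is independent of $m_K$. Suppose that it occurs and that $|m_K|\ge\lambda_n+d+1$. As long as $|m_{k-1}-m_K|\le1$, we can have $Z_k\ne0$ only if $|X_k|\ge d$. By induction, $|m_k-m_K|\le1$ for $K\le k\le n$. Hence $|m_n|\ge1$. ∎

The last two lemmas are used for the upper bounds.

**Lemma 4.** *Let $0\le K\le M\le n$ and $r\ge1$, and suppose $s=\sum_{K<k\le n}a_k^2\lambda_k^2\le1$. There is an event $B$ with*
$$P[B]\le P[|m_K|>r]+2e^{-1/(8s)}$$
*outside which $|m_k|\le r+4$ for $K\le k\le n$. If also*
$$\sum_{K<k\le M}a_kH(r+4-\rho_k)>\sqrt2\,(r+4)/c_0, \tag{6}$$
*then outside $B$ we have $|m_k|\le4$ for $M\le k\le n$.*

*Proof.* The function $W(m)=\sqrt{1+|m|^2}$ has gradient $m/W(m)$ and Hessian at most $I$. Hence
$$W(m_k)\le W(m_{k-1})-a_k\frac{g_k(m_{k-1})}{W(m_{k-1})}+\xi_k+\tfrac12a_k^2\lambda_k^2,$$
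where the $\xi_k$ are martingale differences with $|\xi_k|\le2a_k\lambda_k$.

Let $B$ be the event that $|m_K|>r$ or that $|\sum_{K<k\le l}\xi_k|\ge1$ for some $l\le n$. Theorem 1 gives the bound on $P[B]$. Outside $B$, for $K\le j\le l\le n$,
$$W(m_l)\le W(m_j)+\frac52-\sum_{j<k\le l}a_k\frac{g_k(m_{k-1})}{W(m_{k-1})}. \tag{7}$$
Taking $j=K$ gives $|m_l|\le r+4$.

Now assume (6). If $|m_j|>1$ for all $K\le j\le M$, then Lemma 1(c), (6) and (7) give $W(m_M)<0$, which is impossible. So $|m_j|\le1$ for some such $j$. By (7), $|m_l|\le\sqrt2+5/2<4$ for $j\le l\le n$. ∎

**Lemma 5.** *Suppose $g_k(m)\ge\kappa|m|^2$ whenever $|m|\le D$ and $M<k\le n$. Put*
$$Q_k=E\big[|m_k|^2\,1\{|m_j|\le D\text{ for }M\le j\le k\}\big].$$
*Then $Q_M\le D^2$, and for $M<k\le n$,*
$$Q_k\le(1-2\kappa a_k+a_k^2)Q_{k-1}+Na_k^2. \tag{8}$$
*If moreover $1<\gamma\le2\le M$, and $2\kappa a_k-a_k^2\ge\gamma/k$ and $a_k\le b/k$ for these $k$, then*
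$$Q_n\le D^2\Big(\frac{M+1}{n}\Big)^\gamma+\Big(1+\frac1M\Big)^2\frac{Nb^2}{(\gamma-1)n}. \tag{9}$$

*Proof.* Inequality (8) follows from (4), since $E_{k-1}|Z_k|^2\le N+|m_{k-1}|^2$. To obtain (9), iterate (8) in the manner of Chung (1954), using
$$\prod_{k<j\le n}\Big(1-\frac\gamma j\Big)\le\Big(\frac{k+1}n\Big)^\gamma,\qquad \sum_{k\le n}k^{\gamma-2}\le\frac{n^{\gamma-1}}{\gamma-1}.\qquad ∎$$

**Proof of Proposition 1.** Consider any gains with $t_n\to\infty$, and let $K=\lceil(\log n)^{1/4}\rceil$. Since $t_K\le K$, Lemma 3(a) gives
$$P[|m_K|\ge\omega\rho t_K/2]\ge e^{-CK^3}.$$
Apply Lemma 3(b) with $d=\omega\rho t_K/4$. For a suitable $c$ and large $n$, its hypothesis holds whenever $t_n\le\exp(ct_K^2)$. Thus for every large $n$,
$$t_n>\exp(ct_K^2)\qquad\text{or}\qquad R_n\ge\exp\big(-C(\log n)^{3/4}\big). \tag{10}$$

*Part (a).* Suppose the assertion is false. Then for every $\varepsilon>0$ we have $nR_n<\exp_\varepsilon(\log n)$ for all large $n$. In particular $R_n\le n^{-1/2}$ eventually. Lemma 2(a) gives $t_n\le(\exp_\varepsilon(\log n))^3$ eventually, for every $\varepsilon>0$. By (2),
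$$\limsup_{n\to\infty}\,[\psi(t_n)-\psi(\log n)]\le0. \tag{11}$$

Since $a_k\to0$, (5) gives $R_k\ge e^{-3a_k}R_{k-1}$ for large $k$. As $R_k>0$, it follows that $R_n\ge ce^{-3t_n}$. Hence $t_n\ge\frac17\log n$ eventually. So (10) applies, and its first alternative must hold for all large $n$.

Write $t(x)=t_{\lceil x\rceil}$ and $u(z)=t(e^{z/5})$. For large $x$ we have shown that
$$t(x)\ge\exp\big(c\,t((\log x)^{1/4})^2\big).$$
Take $x=\exp(e^z/5)$. Then $(\log x)^{1/4}\ge e^{z/5}$ for large $z$, so
$$u(e^z)\ge\exp(c\,u(z)^2),\qquad u(z)\ge z/35 .$$
These two inequalities give a number $z_0\ge1$ such that
$$u(z)\ge2z\quad\text{and}\quad u(e^z)\ge e^{u(z)}\qquad\text{for } z\ge z_0.$$

Put $\Delta(z)=\psi(u(z))-\psi(z)$. On the compact interval $[z_0,e^{z_0}]$,
$$\Delta(z)\ge\varepsilon_0:=\min_{z_0\le y\le e^{z_0}}[\psi(2y)-\psi(y)]>0 .$$
Also $\Delta(e^z)\ge\Delta(z)$ for $z\ge z_0$. Every $z\ge z_0$ is reached from this interval by repeated exponentiation, so $\Delta\ge\varepsilon_0$ on $[z_0,\infty)$. Taking $z=5\log n$ gives $\psi(t_n)\ge\psi(\log n)+\varepsilon_0$ for large $n$. This contradicts (11).

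*Part (b).* We may assume $\varepsilon<1$. For large $x$ define $L(x)$ by
$$\psi(L(x))=\psi(x)-1+\frac\varepsilon2-\frac1{\psi(x)} .$$
Then $L$ is increasing, and eventually
$$\log x\le L(x)\le\exp_{\varepsilon/2}(\log x)=x^{o(1)}.$$
Take $a_k=L(k)/k$ for all large $k$, and $a_k=1/k$ for the remaining $k$. These gains are square-summable.

Use Lemma 4 with
$$K=\lceil(\log n)^2\rceil,\qquad M=\lceil\sqrt n\,\rceil,\qquad r=|m_0|+\lambda t_K=O(L(K)^2).$$
Here $|m_K|\le r$ surely and $s\le K^{-1+o(1)}$, so $P[B]=o(n^{-3})$.

Put $J=\lfloor M/2\rfloor$. The left side of (6) is at least $\frac12L(J)\exp(-CL(K)^4)$. So (6) holds for large $n$ once we show that
$$\log L(J)\ge L(K)^5. \tag{12}$$
Let $p=\psi(\log J)$. By (2), $p\le4+\log_5J$, and hence $1/\log_4J=o(p^{-2})$. We have $\log J\le K\le(\log J)^3$ and $L(K)\ge\log_2J$. Two further applications of (2) give $\psi(K)=p+o(p^{-2})$ and
$$\psi(L(K)^5)=p-1+\frac\varepsilon2-\frac1p+o(p^{-2}).$$
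On the other hand, the definition of $L$ gives
$$\psi(\log L(J))=p-1+\frac\varepsilon2-\frac1{p+1}.$$
The second quantity is the larger for large $n$, which proves (12).

Now apply (9) with $D=4$, $\kappa=\kappa_0$, $\gamma=2$ and $b=L(n)$. Its hypotheses hold for large $n$ because $a_k\to0$ and $ka_k\to\infty$. We obtain $Q_n=O(L(n)^2/n)$. Since $|m_n|\le|m_0|+\lambda n$, the event $B$ contributes $o(1/n)$ to $R_n$. By (2), $nR_n\le L(n)^3\le\exp_\varepsilon(\log n)$ for large $n$.

*Part (c).* Here $t_n=O(\log n)$, while for the $K$ of (10) we have $t_K\ge c\log\log n$. The first alternative in (10) therefore fails for all large $n$, and the second gives the assertion.

*Part (d).* For large $n$ take $a_k=b/\max(k,(\log n)^2)$, with $b=2/\kappa_0$. Use Lemma 4 with $K=0$, $M=\lceil\sqrt n\,\rceil$ and $r=|m_0|+1$. Then $s=O((\log n)^{-2})$, so $P[B]=o(n^{-3})$. Condition (6) holds because $t_M\to\infty$. As in part (b), inequality (9) with $D=4$ and $\gamma=2$ gives $R_n=O(1/n)$. ∎

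**Proof of Proposition 2.** Monotonicity and the first condition in (3) imply that $\lambda(x^a)\sim\lambda(x)$ for each $a>0$, and that $\lambda(x)=O(\log x)$.

*Lower bound.* Suppose $\limsup nR_n/N<V<\infty$. By Lemma 2, $a_n\to0$ and $t_n=O(\log n)$. Put $\tau=\liminf t_n/\log n$. We first show that $\tau\le q$.

For each $\delta\in(0,1)$,
$$\sum_{k\le K}a_k\lambda_k\ge\lambda(K^\delta)\big(t_K-t_{\lfloor K^\delta\rfloor}\big)\ge(\tau-C\delta-o(1))\,\lambda(K)\log K,$$
with $C$ independent of $\delta$. So the sum is at least $(\tau-o(1))\lambda(K)\log K$.

Suppose $\tau>q$. Choose $\theta\in(0,1)$ and $\eta>0$ with $\theta\tau>(1+\eta)q$, and let $n=\lfloor\exp(K^{1+\eta})\rfloor$. By (3),
$$\lambda_n\le((1+\eta)q+o(1))\,\lambda(K)\log K.$$
Take $d=\log K$. Since $\lambda(K)\to\infty$, for large $K$ we have
$$\theta\sum_{k\le K}a_k\lambda_k\ge\lambda_n+d+1.$$
Also $\lambda_nt_n\le K^{C}$, so $\lambda_nt_nP[|X|\ge d]\to0$. The two parts of Lemma 3 now give
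$$R_n\ge\exp(-K^{1+o(1)})=n^{-o(1)}.$$
This contradicts $R_n=O(1/n)$. Hence $\tau\le q$.

Next, $m_k\to0$ in probability and $\lambda_k\to\infty$, so Fatou's lemma gives $\liminf E|Z_k|^2\ge N$. Therefore $E|Z_k|^2\ge kR_{k-1}/V$ for large $k$. For any $h\in[0,V]$ we have $ka_k^2\ge2ha_k-h^2/k$. Substituting both inequalities in (5) gives
$$R_k\ge R_{k-1}\Big[1-2\Big(1-\frac hV\Big)a_k-\frac{h^2}{Vk}\Big].$$
Take logarithms and sum, using $R_k>0$, $a_k\to0$ and $\log R_n\le-\log n+O(1)$. Dividing by $\log n$ and passing to the lower limit, we obtain
$$2(V-h)\tau+h^2\ge V .$$

The choice $h=V$ gives $V\ge1$. If $q\le1$, the choice $h=q$ and the bound $\tau\le q$ give
$$(2q-1)V\ge q^2.$$
This is impossible for $q\le1/2$, and it is the asserted bound for $1/2<q\le1$.

*Upper bound.* Let $a_k=b/k$, with $1/2<b<q$ and $b\le1$. Put $\gamma=2b(1-2\eta)$, where $\eta\in(0,1/2)$ is so small that
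$$b(1+\eta)<(1-\eta)q,\qquad \gamma(1-\eta)>1.$$
Use the first assertion of Lemma 4 with
$$K=\lceil(\log n)^{1+\eta}\rceil,\qquad M=\lceil n^\eta\rceil,\qquad r=|m_0|+b\lambda(K)(1+\log K).$$
Again $|m_K|\le r$ surely and $s\le K^{-1+o(1)}$, so $P[B]=o(n^{-3})$. Since $|m_n|\le|m_0|+\lambda_nt_n=O(n)$, the event $B$ contributes $o(1/n)$ to $R_n$.

We have $\lambda_M\sim\lambda(n)$ and
$$r+4\sim b(1+\eta)\,\lambda(\log n)\log\log n.$$
By (3), $r+4\le(1-\eta)\lambda_M$ for large $n$. Lemma 1(d) therefore allows us to apply (9) with $D=r+4$ and $\kappa=1-\eta$. The first term in (9) is $o(1/n)$, because $\gamma(1-\eta)>1$ and $D=n^{o(1)}$. Thus
$$\limsup nR_n/N\le b^2/(\gamma-1).$$
Letting $\eta\to0$ gives the bound $b^2/(2b-1)$. Letting $b\to\min(q,1)$ matches the lower bound. ∎

**Proof of Proposition 3.** The function $\sqrt\gamma-\sqrt{1-\gamma}$ is increasing on $[0,1]$, and it equals $\alpha$ at $\gamma=\gamma_\alpha\in[1/2,1)$.

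*Part (a).* Suppose $R_n=O(n^{-\gamma})$, where we may assume $\gamma_\alpha<\gamma<1$. Lemma 2(b) gives $t_n=O(n^{1-\gamma})$. For any $\eta>0$ and large $n$, Lemma 3(b) therefore applies with $K=0$ and
$$d=(\sqrt{1-\gamma}+\eta)\sqrt{2\log n}.$$
It yields
$$R_n\ge\tfrac12P[|X_0|\ge\lambda_n+d+1]=n^{-(\alpha+\sqrt{1-\gamma}+\eta)^2+o(1)} .$$
Letting $\eta\to0$ gives $\sqrt\gamma\le\alpha+\sqrt{1-\gamma}$, contrary to $\gamma>\gamma_\alpha$.

*Part (b).* Write $\gamma=\gamma_\alpha$ and fix $\eta\in(0,1)$. Use Lemma 4 with
$$K=\lceil n^\eta\rceil,\qquad M=\lceil n/2\rceil,\qquad r=(1-\eta)\sqrt{2\gamma\log n}.$$
Here $s=O((\log n)^{-2})$. By (1), $m_k$ lies in the convex hull of $X_0,\ldots,X_k$. Hence
$$P[B]\le(K+1)P[|X|>r]+o(n^{-3})\le n^{-\gamma+3\eta+o(1)}.$$
For the same reason,
$$E[|m_n|^21_B]\le8(\log n)P[B]+(n+1)E\big[|X|^21\{|X|^2>8\log n\}\big]\le n^{-\gamma+3\eta+o(1)} .$$

Uniformly for $n/4<k\le M$ we have $H(r+4-\rho_k)=n^{-\delta^2+o(1)}$, where
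$$\delta=\big((1-\eta)\sqrt\gamma-\alpha\big)_+<\sqrt{1-\gamma}.$$
The left side of (6) is thus at least $n^{1-\gamma-\delta^2-o(1)}$, so (6) holds for large $n$.

Apply (8) with $D=4$. For large $n$ and $M<k\le n$ it gives $Q_k\le(1-\kappa_0a_k)Q_{k-1}+Na_Ma_k$. Therefore
$$Q_n\le16e^{-\kappa_0(t_n-t_M)}+Na_M/\kappa_0=O(n^{-\gamma}).$$
Since $R_n\le Q_n+E[|m_n|^21_B]$ and $\eta$ is arbitrary, the assertion follows. ∎

**Remark.** These lower bounds are compatible with almost sure convergence. Assume (Z1), $\sum a_k=\infty$ and $\sum a_k^2<\infty$. By (4),
$$|m_k|^2+2\sum_{j\le k}a_jg_j(m_{j-1})+\lambda^2\sum_{j>k}a_j^2$$
is a nonnegative supermartingale. So, with probability 1, $|m_k|$ converges and $\sum a_jg_j(m_{j-1})<\infty$. Lemma 1(b) and (c) then force $m_k\to0$.

The convergence asserted by Pathak and Pal (1986) thus holds for the mean in this model. Their uniform lower bound on the acceptance probability does not hold, because the zone can be arbitrarily far from the class with positive probability. This is immediate for the sample start, and it follows from Lemma 3(a) for a fixed start. These rare excursions are what limit the mean-square rate.
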